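\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Learning Gaussian Classes with General Covariances\\
from Randomly Non-iid Data in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the computational cost of learning a generative model from $N$ clients who hold different mixtures of $K$ unknown classes. The target is the normalized pointwise maximum $\pmax$ of the client densities, proposed by Yonetani et al.\ to retain rare classes. Even for Gaussian classes and one client, statistical query lower bounds are exponential in $K$. We prove that this barrier disappears when the class proportions are random, as in the Dirichlet model of non-iid data. Take any $K$ Gaussians in $\R^d$, fixed before the proportions are drawn, with means of norm at most $\kappa$ and covariance eigenvalues in $[1/\kappa,\kappa]$. If the log-odds of each class have conditional density at most $\phi$, then every client distribution, and $\pmax$, can be learned within total variation $\varepsilon$ using $\exp(\mathrm{polylog}(dKN\kappa\phi/\varepsilon))$ samples and real arithmetic operations. We need no separation, no shared covariance, and no relation between $N$ and $K$. For $N=1$, this is a smoothed analysis of general Gaussian mixtures in which only the weights are perturbed. The main step is a list-decoding theorem that allows arbitrary contamination. For any such Gaussian $\rho$, any distribution $q$, and all $w$ outside a set of measure $\delta$, samples of $w\rho+(1-w)q$ yield, in time $\exp(\mathrm{polylog}(d\kappa/\delta))$, a list that contains the covariance of $\rho$ up to $10\%$ in every direction.
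\end{abstract}

\section{Introduction}

Data held by different institutions or devices rarely contain the same classes in the same proportions. Yonetani et al.~\cite{F2U} asked how to learn, from such decentralized data, a generator that contains every class. They model client $i$ by a mixture $p_i=\sum_k w_i(k)\rho_k$ of unknown classes, and aim at
\[
\pmax=\frac1Z\max_i p_i,\qquad Z=\int\max_i p_i .
\]
They prove that $\pmax$ is the global optimum for a generator trained against the most forgiving of the clients' optimal discriminators. They illustrate this on low-dimensional Gaussian mixtures, and list the absence of a convergence guarantee as a limitation.

Whether \emph{any} efficient procedure reaches this optimum is already a serious question for Gaussian classes. When all clients agree, the task is to learn a mixture of $K$ Gaussians. For $d\ge\mathrm{poly}(K)$, a statistical query (SQ) algorithm for that task needs either $2^{d^{\Omega(1)}}$ queries or precision $d^{-\Omega(K)}$, even when the classes are almost disjoint~\cite{DKS17}. There is also lattice-based hardness~\cite{CLWE,GVV}. In the hard instances, the class weights are tuned so that the traces of a hidden thin direction cancel. Non-iid clients, in contrast, are commonly modeled by drawing their class proportions at random~\cite{Hsu}.

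We show that this randomness alone brings the cost down to quasi-polynomial, for worst-case means and covariances whose scale and conditioning are at most quasi-polynomial. Our approach has two parts.

The first is \textbf{Discriminator-Guided Search (DGS)}. It receives samples of $w\rho+(1-w)q$, where $\rho$ is such a Gaussian and $q$ is arbitrary. For all $w$ outside a set of measure $\delta$, it returns in quasi-polynomial time a list of Gaussians. One of them has the covariance of $\rho$ up to $10\%$ and is within $\chi^2$-divergence $\mathrm{poly}(1/\delta)$ of $\rho$ (Theorem~\ref{thm:list}). The second part fits each client's density around this list (Theorem~\ref{thm:mix}) and applies the forgiver-first maximum at the server (Corollary~\ref{cor:max}).

The key observation concerns a regularized polynomial discriminator. Its coefficient vector has a norm bound that depends on neither $q$ nor $d$, and yet its lower-degree part moves almost linearly with the weight of $\rho$. The contribution of $\rho$ can therefore be canceled only on a short interval of weights. Elsewhere, a random contraction of the coefficients has a noticeable chance of pointing toward $\rho$. The search takes many adaptive steps with a single random weight, so we also prove that each step uses up only logarithmically many digits of that weight.

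\subsection*{Related Work}

Generative adversarial networks with local discriminators were studied in~\cite{MDGAN,F2U,UAGAN}. The analyses in~\cite{F2U,UAGAN} identify the optimum for optimal or pointwise accurate discriminators. They do not bound the cost of finding it.

General Gaussian mixtures are learnable in polynomial time for fixed $K$~\cite{MV,BS}, and well-conditioned ones in time $d^{\mathrm{poly}(K/\varepsilon)}$~\cite{CKS}. With identity covariances, quasi-polynomial~\cite{DK20} and polynomial~\cite{DD26} algorithms are known. With a common unknown covariance, restrictions on the weights permit quasi-polynomial algorithms for certain clustering and testing tasks~\cite{BuS,DKKLP}. The closest smoothed analysis is that of Ge, Huang and Kakade~\cite{GHK}. It runs in polynomial time, but it perturbs all means and covariances and needs $d=\Omega(K^2)$. We perturb only the weights and allow any $d$. For list decoding with inlier fraction $\alpha$, the mean of a spherical Gaussian can be estimated within $O(\sqrt{\log(1/\alpha)})$ in quasi-polynomial time~\cite{DKS18}, while the known algorithm for multiplicative covariance estimates takes time $d^{\mathrm{poly}(1/\alpha)}$~\cite{IK}. Theorem~\ref{thm:list} removes this exponential dependence for most inlier fractions, when the contamination is fixed in advance.

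Several ideas are borrowed. Kalai, Samorodnitsky and Teng~\cite{KST} used perturbations of a distribution to prevent low-degree cancellation. Our random contractions follow the Gaussian rounding of Barak, Kelner and Steurer~\cite{BKS}. The discriminator plays the role of the polynomial filters in~\cite{DKS18}. Rescaling is the recursive preconditioning of~\cite{KLSU}, and counting digits is related to description-length arguments in adaptive data analysis~\cite{DFH}. The final fit uses positive semidefinite density models~\cite{RC}, recently applied to Gaussian mixtures in~\cite{PSD}, and the robustness of maximum likelihood over convex models~\cite{BB}.

\section{Preliminaries}

\paragraph{Problem Setting.}
Let $\kappa\ge1$. A Gaussian $\cN(\mu,\Sigma)$ on $\R^d$ is \emph{$\kappa$-bounded} if $\|\mu\|\le\kappa$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. A client receives independent unlabeled samples from
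\begin{equation}\label{eq:model}
p=w_0\rho_0+\sum_{k=1}^K w_k\rho_k ,
\end{equation}
where $\rho_1,\dots,\rho_K$ are $\kappa$-bounded Gaussians and $\rho_0$ is an arbitrary distribution. Time is counted in real arithmetic, with elementary functions, uniform and Gaussian draws, and polynomial-time symmetric eigendecomposition. The letter $C$ denotes an absolute constant that may change between occurrences.

\paragraph{Random Class Priors.}
The classes are fixed, and then $w$ is drawn once. For $\phi\ge1$, we call $w$ \emph{$\phi$-spread} if, for each $k\ge1$ and each Borel set $A\subset\R$ of Lebesgue measure $|A|$,
\[
\Pr\Big[\log\frac{w_k}{1-w_k}\in A\ \Big|\ \Big(\frac{w_l}{1-w_k}\Big)_{l\ne k}\Big]\le\phi\,|A| .
\]
The values $w_k=0$ and $w_k=1$ are allowed; in the latter case the conditioning vector is set to a fixed value. Examples appear in Section~\ref{sec:cons}. The learner knows $K$, $\kappa$ and $\phi$.

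\paragraph{Hermite Expansions.}
Let $\gamma=\cN(0,I)$. For a function $h$ and $s\ge2$, $\|h\|_s$ is its $L^s(\gamma)$ norm. For a signed measure, $\|\cdot\|_1$ is its total absolute mass. Tensors carry the Frobenius norm and are also viewed as multilinear forms. The symmetric Hermite tensors are defined by
\[
e^{\ip{x}{\xi}-\|\xi\|^2/2}=\sum_{n\ge0}\ip{H_n(x)}{\xi^{\otimes n}}/\sqrt{n!}\,.
\]
The map $(X_n)\mapsto\sum_n\ip{X_n}{H_n}$ is an isometry from square-summable sequences of symmetric tensors onto $L^2(\gamma)$. We identify a polynomial with its sequence of coefficients. We use Gaussian hypercontractivity~\cite{Janson}: a polynomial $h$ of degree at most $n$ satisfies $\|h\|_s\le(s-1)^{n/2}\|h\|_2$. The formula $\sqrt{n!}\,H_n(x)=\E_{g\sim\gamma}(x+\mathrm{i}g)^{\otimes n}$ gives
\begin{equation}\label{eq:feat}
\|H_n(x)\|\le\big(C(\|x\|^2+d+n)\big)^{n/2}.
\end{equation}

Let $\Theta$ be the space of pairs $\theta=(a,E)$, with $a\in\R^d$ and $E$ a symmetric matrix, and put $\|\theta\|^2=\|a\|^2+\|E\|^2$. The next lemma is proved in Appendix~\ref{app}.

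\begin{lemma}\label{lem:gauss}
Let $R\ge1$, $\|\theta\|\le R$ and $\|E\|_\op\le1/8$. Let $r$ be the density of $\cN(a,I+E)$ with respect to $\gamma$, and let $F_n=\E_\gamma[rH_n]$.
\begin{enumerate}
\item[(i)] $F_n=\sum_{0\le b\le n/2}c_{n,b}\,\mathrm{Sym}(a^{\otimes(n-2b)}\otimes E^{\otimes b})$, where $c_{n,b}\ge0$ and $\sum_bc_{n,b}\le2^n$.
\item[(ii)] $\|r\|_2^2\ge e^{\|\theta\|^2/2}$ and $\|r\|_2\le\|r\|_4\le e^{CR^2}$.
\item[(iii)] For each $k$, some polynomial $\psi$ of degree at most $k$ has $\|\psi\|_2\le1$ and $\|r-\psi^2\|_2\le e^{CR^2}0.9^k$.
\item[(iv)] If $\|E\|_\op\ge1/128$ and $m\ge R^2$, then $\max(\|F_m\|,\|F_{m+1}\|)\ge C^{-m}$.
\end{enumerate}
\end{lemma}

We will convert tensors on $\R^d$ into tensors on $\Theta$. Let $X$ be symmetric of order $n\ge1$, let $0\le b\le n/2$, and put $j=n-b$, so that $n/2\le j\le n$. Define $\Pi_{n,b}X$ as the symmetrization of the $j$-linear form
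\[
(\theta_1,\dots,\theta_j)\mapsto\ip{X}{a_1\otimes\dots\otimes a_{n-2b}\otimes E_{n-2b+1}\otimes\dots\otimes E_j}.
\]
The map $\Pi_{n,b}$ is linear and does not increase norms. In the setting of Lemma~\ref{lem:gauss}, put $v=\theta/\|\theta\|$. By part (i), for every $X$ there is $b$ with
\begin{equation}\label{eq:lift}
|(\Pi_{n,b}X)(v,\dots,v)|\ge2^{-n}R^{-j}\,|\ip{X}{F_n}| .
\end{equation}

\section{Proposed Approach}

We first analyze one discriminator and show how to read a direction from it. We then assemble DGS, and finally learn the client densities and $\pmax$.

\subsection{A Discriminator That Responds Linearly to a Class Weight}

Let $r$ be as in Lemma~\ref{lem:gauss}, and let $Q$ be any finite measure on $\R^d$. Consider the measures $P_u=Q+u\,r\gamma$, for $u\ge0$ such that the total mass is at most one. Fix a degree $D$ and a number $B\ge1$. Let $\Omega$ be the centered ball of radius $\sqrt d+\sqrt{2\log(4B)}$, so that $\gamma(\Omega^c)\le1/(4B)$. The discriminator is the polynomial $f$ of degree at most $D$ that minimizes
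\begin{equation}\label{eq:disc}
\int_\Omega\log(1+e^{-f})\,dP_u+\frac B2\,\E_\gamma f^2 .
\end{equation}
This is a logistic loss on real data plus a squared loss on generated data. It is $B$-strongly convex in the coefficients of $f$. Put
\[
\omega=\frac{\mathbf 1_\Omega}{1+e^{f}},\qquad T_n(u)=\int\omega H_n\,dP_u,\qquad T=(T_0,\dots,T_D).
\]
Then $\ip{T}{h}=\int\omega h\,dP_u$ whenever $\deg h\le D$, and the optimality condition for \eqref{eq:disc} is $T=Bf$. A dot denotes the derivative in $u$.

\begin{lemma}\label{lem:disc}
The following hold for every $Q$.
\begin{enumerate}
\item[(i)] $\|T\|\le\sqrt B$ and $\|\omega-\frac12\|_2\le B^{-1/2}$.
\item[(ii)] If $B\le e^D$, then $\|T_n\|\le(2e^2D)^{n/2}$ for $1\le n\le D$.
\item[(iii)] $T$ is continuously differentiable, $\|\dot T\|\le\|r\|_2$, and for $2n\le D$,
\[
\|\dot T_n-\tfrac12F_n\|\le2^{n+1}B^{-1/4}\|r\|_4 .
\]
\end{enumerate}
\end{lemma}

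\begin{proof}
(i) Since $t/(1+e^t)\le1$, we have $\|T\|^2=B\int\omega f\,dP_u\le B$. Hence $\|f\|_2\le B^{-1/2}$. The second bound follows from $|\omega-\frac12|\le|f|/4+\frac12\mathbf 1_{\Omega^c}$.

(ii) If $n>D/2$, then $\|T_n\|\le e^{D/2}\le e^n$. Otherwise let $k=\lfloor D/(2n)\rfloor\ge D/(4n)$, and let $h$ have degree $n$ and $\|h\|_2=1$. By H\"older's inequality and hypercontractivity,
\[
\ip{T}{h}^{2k}\le\int\omega h^{2k}\,dP_u\le\sqrt B\,\|h\|_{4k}^{2k}\le\sqrt B\,(4k)^{nk}.
\]
Thus $|\ip{T}{h}|\le e^n(2D)^{n/2}$.

(iii) Let $\Phi=(H_0,\dots,H_D)$, which is bounded on $\Omega$. Apply the implicit function theorem to the equation $T=\int\omega\Phi\,dP_u$, in which $f=\ip{T}{\Phi}/B$. This gives $\dot T=(I+A)^{-1}G$, where
\[
G=\E_\gamma[\omega r\Phi],\qquad A=\frac1B\int\omega(1-\omega)\,\Phi\Phi^\top dP_u\succeq0 .
\]
By Bessel's inequality, $\|\dot T\|\le\|G\|\le\|r\|_2$. If $h$ has degree $n\le D/2$ and $\|h\|_2=1$, then
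\[
\ip{h}{Ah}\le\ip{T}{h^2}/B\le B^{-1/2}\|h\|_4^2\le3^nB^{-1/2}.
\]
Since $\|A^{1/2}(I+A)^{-1}\|_\op\le1$, it follows that
\[
|\ip{h}{G-\dot T}|=|\ip{A^{1/2}h}{A^{1/2}(I+A)^{-1}G}|\le3^{n/2}B^{-1/4}\|r\|_2 .
\]
Finally, $\|G_n-\frac12F_n\|\le\|\omega-\frac12\|_4\|r\|_4\le B^{-1/4}\|r\|_4$, by (i) and $|\omega-\frac12|\le1$. Adding the two bounds proves the claim.
\end{proof}

\subsection{Reading a Direction from the Discriminator}

The next lemma extracts a vector correlated with an unknown unit vector $v\in\Theta$. It also shows that this vector hardly changes over a short interval of weights. Fix $c,\zeta\in(0,1)$, and put $t=2/c$ and $\Gamma=I+t^2vv^\top$. For tensors of order $j$ on $\Theta$, define
\[
\|S\|_{(i)}^2=\ip{S}{(\Gamma^{\otimes i}\otimes I^{\otimes(j-i)})S},\qquad0\le i\le j .
\]
These norms increase with $i$, and
\begin{equation}\label{eq:norms}
(1+t^2)^{i/2}\,|S(v,\dots,v)|\le\|S\|_{(i)}\le(1+t^2)^{i/2}\,\|S\| .
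\end{equation}

\begin{lemma}\label{lem:round}
Let $S(u)$ be a continuously differentiable path of symmetric tensors of order $j\ge1$, on an interval of length $\ell$. Let $S_0\ne0$ be its value at the left endpoint. Suppose that
\begin{enumerate}
\item[(a)] $|S_0(v,\dots,v)|\ge c^j\|S_0\|$, and
\item[(b)] $\ell\,\|\dot S(u)\|_{(i)}\le\zeta c\,\|S_0\|_{(i)}$ for all $u$ and all $i<j$.
\end{enumerate}
Let $g_1,\dots,g_{j-1}$ be independent standard Gaussian vectors in $\Theta$. Put $y(u)=S(u)(g_1,\dots,g_{j-1},\cdot)\in\Theta$, and let $y_0$ be its value at the left endpoint. With probability at least $e^{-Cj/c^2}$, all $\|g_i\|^2\le C(\dim\Theta+j/c^2)$ and
\begin{equation}\label{eq:event}
|\ip{y_0}{v}|\ge\tfrac c2\|y_0\|,\qquad\|y_0\|\ge\tfrac c3\|S_0\|,\qquad\sup_u\|y(u)-y_0\|\le2\zeta\|y_0\| .
\end{equation}
\end{lemma}

\begin{proof}
By (a) and \eqref{eq:norms}, $\|S_0\|_{(j)}^2\ge4^j\|S_0\|_{(0)}^2$. So some $i<j$ satisfies $\|S_0\|_{(i+1)}^2\ge4\sigma^2$, where $\sigma=\|S_0\|_{(i)}$. Temporarily give $g_1,\dots,g_i$ the mean $tv$, so that each has second moment matrix $\Gamma$. By independence and the symmetry of $S_0$,
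\[
\E\|y_0\|^2=\sigma^2,\qquad\E\ip{y_0}{v}^2=\frac{\|S_0\|_{(i+1)}^2-\sigma^2}{t^2}\ge\frac{3c^2\sigma^2}{4}.
\]
Put $W=\ell\int\|\dot y(u)\|^2du$. Then $\sup_u\|y(u)-y_0\|^2\le W$, and $\E W\le\zeta^2c^2\sigma^2$ by (b). Therefore
\[
X=\ip{y_0}{v}^2-\frac{c^2}{4}\|y_0\|^2-\frac{W}{4\zeta^2}
\]
has $\E X\ge c^2\sigma^2/4$. Each of its three terms is, up to sign, a sum or integral of squares of polynomials of degree less than $j$, with mean at most $\sigma^2$. Hypercontractivity gives $(\E X^2)^{1/2}\le3^{j+1}\sigma^2$. By Cauchy--Schwarz, the event $X\ge c^2\sigma^2/8$ has probability at least $c^49^{-j-1}/64$. This event implies \eqref{eq:event}.

The likelihood ratio of the shifted law to the original law has second moment $e^{it^2}$. So an event of shifted probability $\pi$ has original probability at least $\pi^2e^{-it^2}$. The Gaussian tail bound lets us impose the bounds on $\|g_i\|$ while losing at most half of this probability.
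\end{proof}

\subsection{Discriminator-Guided Search}

Let $\rho=\cN(\mu,\Sigma)$ be $\kappa$-bounded, let $q$ be any distribution, and let $0<\delta\le1/2$. The input is a sample oracle for $p=w\rho+(1-w)q$. Put $\beta=\delta/4$ and $u=\beta w/(1-w)$, so that
\[
(\beta+u)\,p=\beta q+u\rho .
\]
Only the weight of $\rho$ varies on the right. We will analyze $u\in[\beta^2,1/2]$.

\paragraph{States.}
A state is a triple $(V,\hat\mu,\hat\Sigma)$ with $V\succ0$ and $0\preceq\hat\Sigma\preceq V/8$. In this state, a sample $x$ is transformed into $V^{-1/2}(x-\hat\mu+x')$, with independent noise $x'\sim\cN(0,V-\hat\Sigma)$. The transformation sends the current generator $\cN(\hat\mu,\hat\Sigma)$ to $\gamma$. It sends $\rho$ to $\cN(a,I+E)$, where
\[
\theta=(a,E)=\big(V^{-1/2}(\mu-\hat\mu),\ V^{-1/2}(\Sigma-\hat\Sigma)V^{-1/2}\big).
\]
It therefore sends $\beta q+u\rho$ to a measure $P_u=Q+u\,r\gamma$, where $Q$ and $r$ depend on the state but not on $u$.

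Put $R_0^2=2\log(8/\beta^2)$ and $R=16R_0$. A state is \emph{valid} if $\Sigma\preceq V/8$ and $\|\theta\|\le R$. A valid state has $\|E\|_\op\le1/8$, so Lemmas~\ref{lem:gauss} and~\ref{lem:disc} apply to it. It is \emph{settled} if, in addition, $\|\theta\|\le R_0$ and $\|E\|_\op\le1/128$. These notions are used only in the analysis.

\paragraph{Parameters.}
Let $L=\log(2d\kappa/\delta)$, so that $R^2=O(L)$. The absolute constants $C_1,\dots,C_6$ are chosen sufficiently large, in this order. The discriminator has two settings:
\[
\text{low: }(D,B)=\big(2\lceil C_2R^2\rceil,\ e^{C_1R^2}\big),\qquad
\text{high: }(D,B)=\big(2m+2,\ (C_3R)^{4(m+1)}\big).
\]
The remaining parameters are
\begin{gather*}
c=\frac{1}{C_4R^5},\qquad\zeta=\frac{c}{100\dim\Theta},\qquad\tau=\frac{c}{2048},\qquad J_0=\lceil\log_8(10d\kappa^3)\rceil,\\
J=(J_0+1)\Big(\Big\lceil\frac{R^2}{4\tau^2}\Big\rceil+1\Big),\qquad
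\ell_0=e^{-C_5L^2},\qquad m=\lceil C_6L^8\rceil,\qquad M=\Big\lceil\frac{20J(m+2)}{\zeta c\beta^2}\Big\rceil .
\end{gather*}
The number of steps $J=O(L^7)$ does not depend on $m$, and $\log M\le CL+\log m$. Hence $C_6$ can be chosen so that $m\ge R^2$ and
\begin{equation}\label{eq:digits}
\tfrac12\ell_0M^{-J}\ge e^{-m}.
\end{equation}

\paragraph{The Algorithm.}
A run starts at $(8d\kappa^2I,0,0)$ and takes $J$ steps. At each step, a fair coin selects one of two operations.

\emph{Rescale} replaces $V$ by $8\hat\Sigma+V/16$.

\emph{Move} proceeds as follows.
\begin{enumerate}
\item Choose uniformly a setting $(D,B)$, integers $1\le n\le D$ and $0\le b\le n/2$, and a guess in $[0,1]$ for the mass $\beta+u$.
\item Transform $e^{CL^9}$ fresh samples. Minimize \eqref{eq:disc} for their empirical measure, scaled to the guessed mass. Let $\hat T$ be $B$ times the coefficient vector obtained.
\item Put $j=n-b$ and $\hat y=(\Pi_{n,b}\hat T_n)(g_1,\dots,g_{j-1},\cdot)$, with fresh standard Gaussian $g_i\in\Theta$. If $\hat y=0$, keep the state.
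\item Otherwise put $z=\pm\hat y/\|\hat y\|+\xi$, with a random sign and $\xi$ uniform in the ball of radius $c/8$ in $\Theta$. Add $\tau z$ to $(V^{-1/2}\hat\mu,\ V^{-1/2}\hat\Sigma V^{-1/2})$, and clip the eigenvalues of the second entry to $[0,1/8]$.
\end{enumerate}
DGS performs $e^{CL^{20}}$ independent runs, and lists every visited $\cN(\hat\mu,\hat\Sigma)$ with $\hat\Sigma\succ0$.

\medskip
The next lemma shows that an unsettled state leaves a readable trace in the discriminator. A large Frobenius error is visible for every weight. A spectral error is visible for most weights.

\begin{lemma}\label{lem:signal}
Fix a valid unsettled state, and put $v=\theta/\|\theta\|$. Divide an interval contained in $[\beta^2,1/2]$ into $M$ pieces of equal length $\ell\in[e^{-m},\ell_0]$. For all but a fraction $\beta^2/(2J)$ of the pieces, there are a setting and integers $n,b$ such that $S(u)=\Pi_{n,b}T_n(u)$ satisfies (a) and (b) of Lemma~\ref{lem:round} on that piece, with $\|S_0\|\ge e^{-CL^9}$.
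\end{lemma}

\begin{proof}
\emph{Case 1: $\|\theta\|>R_0$.} Use the low setting, and let $u$ be the left endpoint of any piece. Take $\psi$ from Lemma~\ref{lem:gauss}(iii) with $k=D/2$, and put $\eta=\|r-\psi^2\|_2$. Our choice of $C_1$ and $C_2$ ensures that $B\le e^D$ and
\[
B^{-1/2}\|r\|_4^2\le\tfrac12,\qquad\eta\|r\|_2\le\tfrac12,\qquad\eta\sqrt B\le1 .
\]
Since $\omega\psi^2\ge0$, we may discard $Q$. By Lemma~\ref{lem:disc}(i) and Lemma~\ref{lem:gauss}(ii),
\[
\ip{T}{\psi^2}\ge u\,\E_\gamma[\omega\psi^2r]\ge u\big(\tfrac12\|r\|_2^2-B^{-1/2}\|r\|_4^2-\eta\|r\|_2\big)\ge\tfrac12\beta^2e^{R_0^2/2}-1=3 .
\]
Replacing $\psi^2$ by the projection of $r$ onto degrees at most $D$ costs at most $\eta\sqrt B\le1$. Degree zero contributes at most $1$. Hence $\sum_{n=1}^D\ip{T_n}{F_n}\ge1$, and some $n\ge1$ has $\ip{T_n}{F_n}\ge2^{-n}$. By \eqref{eq:lift} and Lemma~\ref{lem:disc}(ii), for some $b$,
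\[
|S_0(v,\dots,v)|\ge(16R)^{-j},\qquad\|S_0\|\le(2e^2D)^j\le(CR^2)^j .
\]
This gives (a), and the lower bound on $\|S_0\|$. For (b), Lemma~\ref{lem:disc}(iii) and \eqref{eq:norms} give $\|\dot S\|_{(i)}\le(1+t^2)^{j/2}e^{CR^2}$, while $\|S_0\|_{(i)}\ge(16R)^{-j}$. Here $j\le D=O(R^2)$, so $\ell\le\ell_0$ suffices. No piece is exceptional in this case.

\emph{Case 2: $\|\theta\|\le R_0$ and $\|E\|_\op>1/128$.} Use the high setting. By Lemma~\ref{lem:gauss}(iv), and \eqref{eq:lift} with $X=F_n$, there are $n\in\{m,m+1\}$ and $b$ such that $\Xi=\Pi_{n,b}F_n$ satisfies
\[
|\Xi(v,\dots,v)|\ge C^{-m}R^{-j}.
\]
Since $\|r\|_4\le e^{Cm}$ and $j\le m+1$, Lemma~\ref{lem:disc}(iii) and our choice of $C_3$ give
\[
\|\dot S(u)-\tfrac12\Xi\|\le\tfrac14|\Xi(v,\dots,v)|\qquad\text{for all }u .
\]
Let $\|\cdot\|_*$ be any of the $j+1$ seminorms $X\mapsto|X(v,\dots,v)|$ and $\|\cdot\|_{(i)}$, $0\le i<j$. By \eqref{eq:norms}, $\|\dot S-\frac12\Xi\|_*\le\frac14\|\Xi\|_*$. Consequently,
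\[
\|\dot S(u)\|_*\le\|\Xi\|_*,\qquad\|S(u)-S(u')\|_*\ge\tfrac14|u-u'|\,\|\Xi\|_* .
\]
The set of $u$ with $\|S(u)\|_*<\ell\|\Xi\|_*/(\zeta c)$ thus has diameter at most $8\ell/(\zeta c)$. It contains at most $9/(\zeta c)$ left endpoints of pieces. Discard these pieces for each seminorm. The discarded fraction is at most $9(m+2)/(\zeta cM)\le\beta^2/(2J)$.

On each remaining piece, (b) holds, and $|S_0(v,\dots,v)|\ge e^{-m}C^{-m}R^{-j}\ge e^{-CL^9}$. Also $\|S_0\|\le\sqrt B=(C_3R)^{2(m+1)}$. Since $m\le2j$ and $R^2\le m$, the ratio of these two bounds is at least $(CR^5)^{-j}$, with $C$ depending only on $C_3$. This proves (a).
\end{proof}

We now show that all weights in a good piece can make the \emph{same} progress. This leaves the later digits of the weight unused.

\begin{lemma}\label{lem:step}
For each state and each non-exceptional piece in Lemma~\ref{lem:signal}, there is a probability measure $\mathcal K$ on states with the following properties.
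\begin{enumerate}
\item[(i)] $\mathcal K$ is supported on valid states with the same $V$, in which $\|\theta\|^2$ has decreased by at least $4\tau^2$.
\item[(ii)] For every $u$ in the piece, the law of the next state of DGS is at least $\pi_0\mathcal K$, where $\pi_0=e^{-CL^{13}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define $\mathcal K$ as follows. Draw $(g_i)$ conditioned on the event of Lemma~\ref{lem:round}, which depends on the piece but not on the point $u$ in it. Let $z_0=\pm y_0/\|y_0\|$, signed so that $\ip{z_0}{v}\ge c/2$. Draw $z$ uniformly from the ball with center $z_0$ and radius $\frac c8(1-\frac{1}{2\dim\Theta})$, and update the state as in step 4.

Then $\ip{z}{v}\ge c/4$ and $\|z\|\le2$. An unsettled state has $\|\theta\|\ge1/128=16\tau/c$, so
\[
\|\theta-\tau z\|^2\le\|\theta\|^2-\tfrac12\tau c\|\theta\|+4\tau^2\le\|\theta\|^2-4\tau^2 .
\]
Clipping is the Frobenius projection onto a convex set containing $V^{-1/2}\Sigma V^{-1/2}$, so it cannot increase the error. This proves (i).

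For (ii), fix $u$ in the piece. DGS selects Move and the right setting, $n$ and $b$ with probability $1/\mathrm{poly}(m)$. Let $\hat P$ be its scaled empirical measure. By strong convexity, the exact empirical minimizer satisfies
\[
\|\hat T-T(u)\|\le\Big\|\int\omega\Phi\,d(\hat P-P_u)\Big\|,
\]
where $\omega$ belongs to the population minimizer. By \eqref{eq:feat}, $\|\Phi\|\le e^{CL^9}$ on $\Omega$. Chebyshev's inequality therefore gives $\|\hat T-T(u)\|\le e^{-C'L^9}$, for any prescribed constant $C'$, with probability at least $1/2$, provided that the guessed mass is accurate to $e^{-CL^9}$. The latter has probability at least $e^{-CL^9}$. Gradient descent reaches this accuracy in time $e^{CL^9}$.

Independently, the event of Lemma~\ref{lem:round} has probability at least $e^{-Cm/c^2}\ge e^{-CL^{13}}$. On it, $\prod_i\|g_i\|\le e^{CL^9}$ and $\|y_0\|\ge e^{-CL^9}$. For large $C'$, we get $\|\hat y-y_0\|\le3\zeta\|y_0\|$. With the right sign, $\pm\hat y/\|\hat y\|$ is then within $6\zeta\le c/(16\dim\Theta)$ of $z_0$. The ball used by DGS thus contains the ball used by $\mathcal K$, and the latter has at least half of its volume. Multiplying these probabilities proves (ii).
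\end{proof}

\begin{theorem}[List decoding for most weights]\label{thm:list}
Let $\rho=\cN(\mu,\Sigma)$ be $\kappa$-bounded, let $q$ be any distribution on $\R^d$, and let $0<\delta\le1/2$. There is a set $\mathcal B\subset[0,1]$ of measure at most $\delta$, depending on $\rho$ and $q$, such that the following holds for all $w\notin\mathcal B$. Given $\kappa$, $\delta$ and samples from $w\rho+(1-w)q$, DGS uses $\exp(O(\log^{20}(2d\kappa/\delta)))$ samples and time. With probability at least $1-\delta$, its list contains $\cN(\hat\mu,\hat\Sigma)$ with
\[
0.9\,\Sigma\preceq\hat\Sigma\preceq1.1\,\Sigma,\qquad
\|\hat\Sigma^{-1/2}(\mu-\hat\mu)\|^2+\|\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}-I\|^2\le C\log(1/\delta).
\]
In particular, $\chi^2(\rho\,\|\,\cN(\hat\mu,\hat\Sigma))\le\delta^{-C}$.
\end{theorem}

\begin{proof}
We construct an ideal run. Draw $u$ uniformly from $[\beta^2,1/2]$. Partition this range into equal intervals whose length lies in $[\ell_0/2,\ell_0]$, and repeatedly divide every interval into $M$ equal pieces. Let $I_s$ be the interval containing $u$ after $s$ divisions. By \eqref{eq:digits}, its length is at least $e^{-m}$ for $s\le J$.

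The ideal run starts at the initial state of DGS, which is valid. At time $s$, it acts as follows.
\begin{itemize}
\item If the state is settled and $J_0$ rescalings have been made, it stops.
\item If the state is settled and fewer rescalings have been made, it rescales.
\item If the state is unsettled, it applies Lemma~\ref{lem:signal} to $I_s$. It fails if $I_{s+1}$ is exceptional, and otherwise draws the next state from the measure $\mathcal K$ for $I_{s+1}$.
\end{itemize}
All choices can be made measurable by taking the first indices that satisfy the stated inequalities.

\emph{A run that does not fail reaches the claimed Gaussian.} In a settled state, $-V/128\preceq\Sigma-\hat\Sigma\preceq V/128$. Rescaling therefore produces $V'$ with
\[
\Sigma\preceq V'/8,\qquad V/16\preceq V'\preceq8\Sigma+V/8 .
\]
The new error has norm at most $16R_0=R$, so the new state is valid. By Lemma~\ref{lem:step}(i), each value of $V$ sees at most $R^2/(4\tau^2)$ moves. The run thus stops within $J$ steps. At that time,
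\[
V\preceq\tfrac{64}{7}\Sigma+8^{-J_0}\cdot8d\kappa^2I\preceq10\,\Sigma .
\]
As the state is settled, $\hat\Sigma$ lies between $(1\pm\frac{10}{128})\Sigma$. Hence $V\preceq11\hat\Sigma$, and the error measured relative to $\hat\Sigma$ has norm at most $11R_0$. This gives the two displayed bounds of the theorem. The $\chi^2$ bound follows from Lemma~\ref{lem:gauss}(ii).

\emph{Failure is rare.} By induction, the law of the history up to time $s$ depends on $u$ only through $I_s$. Given this history and $I_s$, the piece $I_{s+1}$ is therefore uniform among the $M$ possibilities. The run fails with probability at most $J\cdot\beta^2/(2J)=\beta^2/2$. By Markov's inequality, its conditional failure probability is at most $1/2$ for all $u$ outside a set of measure $\beta^2$.

\emph{DGS imitates the ideal run.} Fix such a $u$. Each transition law of DGS dominates $\pi_0$ times the non-failing part of the ideal transition law. This is Lemma~\ref{lem:step}(ii) for moves, and is immediate for rescalings. One real run thus succeeds with probability at least $\pi_0^J/2\ge e^{-CL^{20}}$, and repetition raises this to $1-\delta$.

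Finally, $w=u/(\beta+u)$ is $(1/\beta)$-Lipschitz in $u$. The excluded values of $u$ in $[\beta^2,1/2]$ account for measure at most $\beta$ in $w$. Those outside this range account for at most $3\beta$. The total is at most $\delta$.
\end{proof}

\subsection{Fitting the Clients and Taking the Maximum}

Call $\rho$ \emph{$R$-close} to a Gaussian $\nu$ if, in affine coordinates where $\nu=\gamma$, it equals $\cN(a,I+E)$ with $\|E\|_\op\le1/8$ and $\|(a,E)\|\le R$. Theorem~\ref{thm:list} gives this with $R^2=O(\log(1/\delta))$. A convex program turns this coarse information into an accurate density.

\begin{lemma}\label{lem:fit}
Let $\nu_1,\dots,\nu_\Lambda$ be given nonsingular Gaussians with average $\bar\nu$, and let $R\ge1$ and $0<\epsilon\le1/2$. Suppose that a distribution $p$ satisfies $p\ge p'=\sum_kw_k\rho_k$, where $w_k\ge0$, $\sum_kw_k\ge1-\eta$, and each $\rho_k$ is $R$-close to some $\nu_l$. Put $D=\lceil C(R^2+\log(1/\epsilon))\rceil$. With $\mathrm{poly}(\Lambda,(d+D)^D)$ samples and time, one can compute an explicit function $\hat p$ such that, with probability at least $1-\epsilon$,
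\[
\|p-\hat p\|_1\le3\sqrt\eta+4\sqrt\epsilon .
\]
Moreover, $\epsilon\bar\nu\le\hat p\le(H+1)\bar\nu$ for a known $H\le\mathrm{poly}(\Lambda,(d+D)^D)$.
\end{lemma}

\begin{proof}
Let $\Phi_l$ be the vector $(H_0,\dots,H_D)$ in the standard coordinates of $\nu_l$, set to zero outside the ball of radius $C\sqrt{d+D}$. For matrices $A_l\succeq0$ with $\sum_l\mathrm{tr}A_l\le1$, put
\[
p_A=\sum_l\nu_l\,\Phi_l^\top A_l\Phi_l,\qquad h_A=p_A/\bar\nu .
\]
Then $\int p_A\le1$ and $0\le h_A\le H$, where $H$ is $\Lambda$ times the bound from \eqref{eq:feat} on $\|\Phi_l\|^2$. Assign each $\rho_k$ to a close $\nu_l$, and add $w_k\psi_k\psi_k^\top$ to $A_l$, with $\psi_k$ from Lemma~\ref{lem:gauss}(iii). This gives a feasible $A^*$. By that lemma and the Gaussian tail bound, $\|p_{A^*}-p'\|_1\le\epsilon$.

The function $\E_p\log(\epsilon+h_A)$ is concave, with stochastic gradients of norm at most $H/\epsilon$. Averaged projected stochastic gradient ascent and Markov's inequality give, within the stated resources, a point $\hat A$ that is suboptimal by less than $\epsilon^4/(2H^2)$. Along the segment from $\hat A$ to $A^*$, the second derivative has magnitude at most $H^2/\epsilon^2$. If the first derivative at $\hat A$ exceeded $\epsilon$, a step of size $\epsilon^3/H^2$ would gain too much. Thus
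\[
\E_p\frac{h_{A^*}-h_{\hat A}}{\epsilon+h_{\hat A}}\le\epsilon .
\]
With $\hat p=(\epsilon+h_{\hat A})\bar\nu$, this gives $\E_p[p_{A^*}/\hat p]\le1+\epsilon$. Let $p''=\min(p',p_{A^*})$, whose mass is at least $1-\eta-\epsilon$. Then
\[
\int\frac{(p''-\hat p)^2}{\hat p}\le(1+\epsilon)-2(1-\eta-\epsilon)+(1+\epsilon)=2\eta+4\epsilon .
\]
By Cauchy--Schwarz, $\|p''-\hat p\|_1\le2\sqrt\eta+3\sqrt\epsilon$. Adding $\|p-p''\|_1\le\eta+\epsilon$ completes the proof.
\end{proof}

\begin{theorem}[Mixtures with random weights]\label{thm:mix}
Let $p$ be as in \eqref{eq:model}, with fixed $\kappa$-bounded Gaussians $\rho_1,\dots,\rho_K$, a fixed arbitrary $\rho_0$, and $\phi$-spread weights. For $0<\varepsilon\le1/2$, there is an algorithm using
\[
\exp\big(O(\log^{20}(2dK\kappa\phi/\varepsilon))\big)
\]
samples and time that outputs a function $\hat p\ge0$ with $\|p-\hat p\|_1\le\varepsilon+3\sqrt{w_0}$. It succeeds with probability at least $1-\varepsilon$ over the weights, the samples and its own randomness. Within the same time bound, one can evaluate $\hat p$ and, in expectation, sample from its normalization.
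\end{theorem}

\begin{proof}
Let $n_1=\lceil Cd^2\rceil$, $\alpha=\min\{\varepsilon^2/(100K),1/(4n_1)\}$ and $\delta=\varepsilon\alpha/(10K\phi)$. Run DGS with this $\delta$.

Fix $k\ge1$ and condition on the relative proportions of the other classes. Then $p=w_k\rho_k+(1-w_k)q$ for a fixed $q$. On $[\alpha,1-\alpha]$, the conditional density of $w_k$ is at most $2\phi/\alpha$. By Theorem~\ref{thm:list} and a union bound, the list contains a close Gaussian for every class with weight in this range, except with probability $K(2\phi\delta/\alpha+\delta)\le0.3\,\varepsilon$.

To cover a class of weight above $1-\alpha$, add to the list the nonsingular empirical Gaussians of $O(\log(1/\varepsilon))$ independent batches of size $n_1$. With probability at least $3/4$, a batch comes entirely from that class. In the standard coordinates of the class, its empirical parameters then have expected squared error $O(d^2/n_1)$. So the class is $1$-close to one of the added Gaussians, except with probability $0.1\,\varepsilon$.

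The remaining weight is $\eta\le w_0+K\alpha$, so $3\sqrt\eta\le3\sqrt{w_0}+0.3\,\varepsilon$. Apply Lemma~\ref{lem:fit} to fresh samples with $\epsilon=(\varepsilon/8)^2$. Rejection sampling from $\bar\nu$ gives the sampler.
\end{proof}

\begin{corollary}[Decentralized learning of $\pmax$]\label{cor:max}
Suppose that each of $N$ clients holds a mixture of $K$ fixed $\kappa$-bounded Gaussians with $\phi$-spread weights. The weights of different clients may be arbitrarily dependent. For $0<\varepsilon\le1/2$, after one message from each client, the server has a generator within total variation $\varepsilon$ of $\pmax$, with probability at least $1-\varepsilon$. The samples, time, message lengths and expected generation time are $\exp(O(\log^{20}(2dKN\kappa\phi/\varepsilon)))$.
\end{corollary}

\begin{proof}
Client $i$ applies Theorem~\ref{thm:mix} with accuracy $\varepsilon/N$ and sends $\hat p_i$. Then
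\[
\|\max_i\hat p_i-\max_ip_i\|_1\le\sum_i\|\hat p_i-p_i\|_1\le\varepsilon .
\]
Since $Z\ge1$, the normalized maxima are within total variation $\varepsilon$. The server draws $x$ from the average of the mixtures $\bar\nu_i$, and accepts it with probability $\max_i\hat p_i(x)/((H+1)\sum_i\bar\nu_i(x))$, where $H$ is the largest of the clients' bounds.
\end{proof}

\section{Consequences for Non-iid Models}\label{sec:cons}

Suppose that $w_k\propto\pi_kX_k$, where $\pi_k\ge0$ are fixed and the $X_k>0$ are independent. Given the other $X_l$, the log-odds of class $k$, when finite, are a translate of $\log X_k$. So $w$ is $\phi$-spread whenever each $\log X_k$ has density at most $\phi$. This covers the following cases.

\paragraph{Dirichlet Clients.}
Let a client draw Dirichlet proportions with parameters $\alpha_k$ on any subset of the classes. Then $X_k$ is a Gamma variable, and by Stirling's inequality the density of $\log X_k$ is at most $\sqrt{\alpha_k/(2\pi)}$. Corollary~\ref{cor:max} applies with $\phi=\max(1,\max_k\sqrt{\alpha_k})$. There may be far fewer clients than classes, and a class may belong to a single client.

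\paragraph{Perturbed Weights.}
Take any mixture of $\kappa$-bounded Gaussians. Multiply its weights by $e^{\sigma g_k}$, with independent standard normal $g_k$ and $0<\sigma\le1$, and renormalize. Theorem~\ref{thm:mix} learns the result with $\phi=1/\sigma$. Even an inverse quasi-polynomial perturbation of the weights is enough.

\paragraph{Comparison with Pooled Data.}
Take any such mixture as a population. Send an independent uniform fraction $X_k\in[1/3,2/3]$ of class $k$ to one client, and the rest to a second. Both clients have $2$-spread weights. A learner that knows which client holds each sample recovers both client distributions, their relative sizes, and hence the population, in quasi-polynomial time. A learner that pools the data sees exactly the original mixture, and faces the lower bounds of~\cite{DKS17,CLWE,GVV}, whose instances are polynomially conditioned.

\subsection*{Limitations}

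i) Both time and sample size are quasi-polynomial, and the exponent $20$ is not optimized. We do not obtain a polynomial bound, and DGS is not a practical training method. ii) The classes must be fixed before the weights are drawn. Deterministic priors, such as the balanced splits in the experiments of~\cite{F2U}, are not covered. iii) The final density is not a mixture of $K$ Gaussians, and the list does not reveal which of its members correspond to classes. Non-Gaussian classes are tolerated but not learned. iv) We prove nothing about gradient training of neural generators, or about the privacy of the messages.

\section{Conclusion}

For $\kappa$-bounded Gaussian classes with spread class priors, the forgiver-first target can be learned in quasi-polynomial time, with any number of clients. The exponential hardness of such mixtures depends on finely tuned weights: one random weight suffices to list a Gaussian class against any fixed contamination. Whether polynomial time is possible under arbitrary contamination, and which non-Gaussian classes behave similarly, remain open.

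\appendix
\section{Proof of Lemma~\ref{lem:gauss}}\label{app}

(i) Taking expectations in the definition of $H_n$ gives
\begin{equation}\label{eq:gen}
\sum_n\ip{F_n}{\xi^{\otimes n}}/\sqrt{n!}=\exp\big(\ip{a}{\xi}+\xi^\top E\xi/2\big).
\end{equation}
Hence $c_{n,b}=\sqrt{n!}/((n-2b)!\,b!\,2^b)$. In one dimension, write $h_n$ for $F_n$ and $\lambda$ for $E$. Differentiating \eqref{eq:gen} yields $h_0=1$, $h_1=a$ and
\begin{equation}\label{eq:rec}
\sqrt{n+1}\,h_{n+1}=a\,h_n+\lambda\sqrt n\,h_{n-1}.
\end{equation}
For $a=\lambda=1$, we have $h_n=\sum_bc_{n,b}$ and $h_{n+1}\le h_n+h_{n-1}$. Thus $h_n\le2^n$.

(ii) Let $\lambda_i$ be the eigenvalues of $E$, and let $a_i$ be the coordinates of $a$ in its eigenbasis. Gaussian integration gives
\[
\|r\|_2^2=\prod_i(1-\lambda_i^2)^{-1/2}\exp\big(a_i^2/(1-\lambda_i)\big).
\]
Whenever $\|E\|_\op\le1/2$, this lies between $e^{\|\theta\|^2/2}$ and $e^{2\|\theta\|^2}$. By \eqref{eq:gen}, replacing $(a,E)$ by $(2a,4E)$ multiplies $F_n$ by $2^n$. So $\|F_n\|\le2^{-n}e^{16R^2}$, and hypercontractivity gives
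\begin{equation}\label{eq:tail}
\sum_{n\ge k}\|\ip{F_n}{H_n}\|_4\le8e^{16R^2}(\sqrt3/2)^k .
\end{equation}
The case $k=0$ bounds $\|r\|_4$.

(iii) Completing the square shows that $\sqrt r=(\E_\gamma\sqrt r)\,r'$, where $r'$ is the density ratio with parameters
\[
\big((2I+E)^{-1}a,\ (2I+E)^{-1}E\big).
\]
These parameters also satisfy the hypotheses, and $\E_\gamma\sqrt r\le1$. So \eqref{eq:tail} holds for the Hermite expansion of $\sqrt r$. Let $\psi$ be its truncation to degree $k$. Then $\|\psi\|_2\le1$ and
\[
\|r-\psi^2\|_2\le\|\sqrt r-\psi\|_4\,\|\sqrt r+\psi\|_4\le128\,e^{32R^2}\,0.9^k .
\]

(iv) Let $x$ be a unit eigenvector of $E$ whose eigenvalue satisfies $|\lambda|\ge1/128$. The numbers $h_n=\ip{F_n}{x^{\otimes n}}$ obey \eqref{eq:rec}, with $\ip{a}{x}$ in place of $a$. Put $\bar h_n=\max(|h_n|,|h_{n+1}|)$. Solving \eqref{eq:rec} for $h_{n-1}$ gives $\bar h_{n-1}\le256(1+R/\sqrt n)\,\bar h_n$. Therefore
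\[
1\le\bar h_0\le256^me^{2R\sqrt m}\,\bar h_m\le(256e^2)^m\,\bar h_m .
\]
Since $\|F_n\|\ge|h_n|$, the claim follows. \qed

\end{document}
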